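# Equational Derivability by Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hajdu, Kovács and Rawson extend superposition with rewriting in both directions. They show that no equational consequence is lost if rewriting must avoid peaks and proceed from left to right. We give a short, self-contained proof of this theorem, for ground and non-ground clauses, under the usual assumptions that the reduction ordering is total on ground terms and that every sort has a ground term. The proof shows that call-by-value evaluation respects every derivable equation, and reads the required derivation off two normalisations. One more lemma gives a corrected form of their theorem on chaining, in which superposition is allowed and the target clause contains no redex of a derivable ineffective equation.

## 1 Introduction

A saturation-based prover applies an induction schema only after deriving a clause that matches it [11]. Superposition is designed to derive few clauses, so the clause that would start a useful induction may never appear. Hajdu, Kovács and Rawson [6] therefore add a rule that rewrites with an equation in either direction. They then restrict it: a downward rewrite may not follow an upward one, and each of the two phases must run from left to right. Their main result is that these restrictions lose no consequences, a property they call *equational derivability* (ED).

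**Challenge.** ED asks for a rewrite sequence of a prescribed shape between clauses that may contain variables. The proof in [6], like the textbook confluence argument, starts from an arbitrary sequence and repairs it. This requires

- (i) removing peaks, with a separate construction for each way in which two rewrites can be placed, and
- (ii) permuting the remaining rewrites into left-to-right order.

**Our contributions.** We construct the sequence directly. Throughout, the reduction ordering is total on ground terms and every sort has a ground term.

1. We prove uniqueness of normal forms by one minimal counterexample with two cases (Section 4.1). The argument uses neither Newman's lemma nor a critical pair lemma nor an ordering on proofs.
2. We deduce the main theorem of [6] at full strength, with no permutation argument (Section 4.2).
3. We extend the proof to the four chaining calculi of [6], for target clauses without redexes of derivable ineffective equations (Section 5). The chaining theorem is false as printed in [6]. We give counterexamples, and side conditions under which it holds.

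The main proof is in Appendix A. The results on chaining are proved in Appendix B.

## 2 Motivating Example

We add a third equation to an example from [6, Appendix B]. Take a Knuth–Bendix ordering with unit weights and

$$g(x,x)\simeq x,\qquad f(x,y)\simeq f(y,x),\qquad h(g(f(x,y),f(y,x)))\simeq k(x,y).$$

Unrestricted rewriting with these equations, in this order, derives

$$P(h(f(x,y))),\quad P(h(g(f(x,y),f(x,y)))),\quad P(h(g(f(x,y),f(y,x)))),\quad P(k(x,y)).$$

The first rewrite goes up and the last goes down, so the sequence is forbidden. It poses two problems.

**(C1)** The middle rewrite goes neither up nor down. We handle this by extending the ordering to a total one, in which, say, $f(y,x)>f(x,y)$.

**(C2)** We need an equation that bypasses the large terms. To find it, evaluate the left side of the third equation, arguments first. The first step turns $f(y,x)$ into $f(x,y)$, and the second removes $g$. Each step is a superposition into the equation. Together they yield $h(f(x,y))\simeq k(x,y)$, which derives $P(k(x,y))$ in one rewrite.

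The general proof rests on the same observation: an evaluation step on the larger side of an equation instance can be absorbed either into the substitution or into the equation.

## 3 Theoretical Background

We work in many-sorted first-order logic, with a ground term in every sort. We fix a reduction ordering $\succ$ that is total on ground terms. Thus $\succ$ is well-founded and preserved by contexts and substitutions.

An *equation* is a positive unit clause $l\simeq r$, usable in either direction. Premises of inferences are renamed apart. We write $C[t]_p$ for a clause with $t$ at position $p$, and $C|_p$ for that subterm. The root position is $\epsilon$. We write $p<_l q$ if $p$ and $q$ are parallel and $p$ lies to the left of $q$.

### 3.1 Superposition

Let $\mathbf{Sup}$ be the superposition calculus. The only literal of a unit clause is selected. We need just the following case of its main rule:

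$$(\mathsf{Sup})\ \ \frac{l[u']\simeq r\qquad u\simeq v}{(l[v]\simeq r)\theta}$$

Here $u'$ is not a variable, $\theta=\mathrm{mgu}(u,u')$, $v\theta\not\succeq u\theta$ and $r\theta\not\succeq l\theta$.

### 3.2 Rewriting Calculi

The rule $\mathsf{Rw}$ derives $C[r\theta]$ from $C[l\theta]$ and $l\simeq r$. To restrict it, [6] marks each clause with a colour, white ($\square$) or black ($\blacksquare$), and with a position. Rules other than rewriting take white premises. Their conclusions, like the input clauses, are white and have position $\epsilon$. We call these clauses *initial*. The restricted rules are

$$(\mathsf{Rw}^\to_\downarrow)\ \ \frac{{}^{\square}_{p}C[l\theta]_q\qquad {}^{\square}\,l\simeq r}{{}^{\square}_{q}C[r\theta]_q}\qquad\text{if } l\theta\not\preceq r\theta \text{ and } q\not<_l p,$$

$$(\mathsf{Rw}^\to_\uparrow)\ \ \frac{{}_{p}C[l\theta]_q\qquad {}^{\square}\,l\simeq r}{{}^{\blacksquare}_{q}C[r\theta]_q}\qquad\text{if } l\theta\not\succeq r\theta, \text{ and } q\not<_l p \text{ when the left premise is black.}$$

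There are four calculi.

- $\mathbf{ReC}^\to_\lor$ is $\mathbf{Sup}$ with these two rules.
- $\mathbf{ReC}_\lor$ is the same without the conditions on positions.
- $\mathbf{ReC}$ is $\mathbf{Sup}$ with $\mathsf{Rw}$.
- $\mathbf{ReC}^\to$ is $\mathbf{Sup}$ with $\mathsf{Rw}$ subject only to $q\not<_l p$.

In the last two, all clauses count as white. We write $\mathcal C\vdash^*_{\mathcal I}D$ if $\mathcal I$ derives $D$ from $\mathcal C$ with some marking.

**Definition 1 (ED [6]).** A calculus $\mathcal I$ *admits ED* if $\mathcal C\vdash^*_{\mathcal I}D[l\theta]$ always implies $\mathcal C,\,l\simeq r\vdash^*_{\mathcal I}D[r\theta]$.

In [6], $\mathcal C$ is a set of equations. We allow any set of clauses.

## 4 Normal Forms in Saturation

We first address (C1).

**Lemma 1 (Total extension).** *There is a well-founded ordering $>$ on terms that contains $\succ$, is preserved by contexts, and is total on the terms of each sort.*

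The ordering $>$ need not be preserved by substitutions. It occurs only in the proofs, and it supplies every ordering condition of the calculi through the implication

$$l\theta\mu>r\theta\mu\quad\Longrightarrow\quad r\theta\not\succeq l\theta. \tag{1}$$

Indeed, $r\theta\succeq l\theta$ would give $r\theta\mu\succeq l\theta\mu$, and so $r\theta\mu\ge l\theta\mu$.

### 4.1 Peak Elimination by Evaluation

Let $E$ be a set of equations. For terms or clauses, write $A[l\sigma]\leftrightarrow A[r\sigma]$ if $l\simeq r\in E$. If also $l\sigma>r\sigma$, write $A[l\sigma]\to A[r\sigma]$ and call this a *step* with *redex* $l\sigma$.

The relation $\to$ terminates on terms. It also terminates on clauses, since a step lowers one of the finitely many argument terms of a clause and keeps the others. The next lemma addresses (C2).

**Lemma 2 (Unique normal forms).** *Let $E$ be closed under $\mathsf{Sup}$. If $N\leftrightarrow^*N'$ for irreducible clauses $N$ and $N'$, then $N=N'$.*

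### 4.2 Diamond Elimination by Strategy

By Lemma 2, we may normalise a clause with any strategy. Call a step *leftmost* if no redex lies to the left of its position, and *rightmost* if none lies to the right. Every reducible clause has steps of both kinds.

Leftmost steps obey the left-to-right restriction, and so do rightmost steps when read backwards. This gives the main theorem [6, Theorems 2 and 4].

**Theorem 1 (ED without peaks).** *The calculi $\mathbf{ReC}^\to_\lor$ and $\mathbf{ReC}_\lor$ admit ED.*

The calculi that allow peaks need no normal forms [6, Theorems 1 and 3]. We include them for completeness.

**Theorem 2 (ED with peaks).** *The calculi $\mathbf{ReC}$ and $\mathbf{ReC}^\to$ admit ED.*

## 5 Chaining and Induction

Let $\mathcal Ind(\mathcal T)$ be the set of terms on which induction is allowed. An equation $l\simeq r$ is *ineffective* if $l\succ r$, no variable occurs twice in $l$, and no strict non-variable subterm of $l$ has an instance in $\mathcal Ind(\mathcal T)$. All other equations are *effective*.

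The calculi $\mathbf{CReC}$, $\mathbf{CReC}_\lor$, $\mathbf{CReC}^\to$ and $\mathbf{CReC}^\to_\lor$ modify those of Section 3.2. They forbid rewriting to a $\succ$-larger term with an ineffective equation, and they add two chaining rules. We use these rules in the following form, with $l\simeq r$ ineffective, $l\succ r$, $u\simeq v$ effective and $v\theta\not\succeq u\theta$:

$$(\mathsf{Chain}_1)\ \ \frac{l[v']\simeq r\qquad v\simeq u}{(l[u]\simeq r)\theta}\ \ \theta=\mathrm{mgu}(v,v'),\qquad\quad(\mathsf{Chain}_2)\ \ \frac{u\simeq v[l']\qquad l\simeq r}{(u\simeq v[r])\theta}\ \ \theta=\mathrm{mgu}(l,l').$$

**Definition 2 (Clean clause).** A clause is *clean* for $E$ if it contains no instance of the larger side of an ineffective equation in $E$.

Every step from a clean clause uses an effective equation. So it is enough to normalise through clean clauses, and a greedy choice of steps achieves this.

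**Lemma 3 (Clean steps).** *Let $E$ be closed under the chaining rules. Every clean reducible clause has a rightmost step to a clean clause.*

**Theorem 3 (Derivability with chaining).** *Let $\mathcal I$ be one of the four chaining calculi, and let $E$ be the set of white equations that $\mathcal I$ derives from $\mathcal C$. If $\mathcal C\vdash^*_{\{\mathsf{Rw}\}}D$ and $D$ is clean for $E$, then $\mathcal C\vdash^*_{\mathcal I}D$.*

Theorem 5 of [6] differs in two respects. Its conclusion omits $\mathsf{Sup}$, although its proof uses that rule. It also assumes that $D$ is *inductively non-redundant*, although its proof uses this only to exclude ineffective redexes from $D$.

To relate the two hypotheses, recall the rule $\mathsf{Ind}_G$. It derives the clausal form of $\neg G[L[x]]\lor C$ from $\overline L[t]\lor C$, where $L[t]$ is ground, $t\in\mathcal Ind(\mathcal T)$, and $G$ is the premise of an induction schema. Such an inference is *redundant* if an $\mathsf{Ind}_G$ inference on a smaller clause yields the same formula modulo rewriting with $E$. A clause is *inductively redundant* if it follows from smaller clauses and all $\mathsf{Ind}_G$ inferences on it are redundant.

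We make explicit two conventions that the arguments of [6, Section 5] rely on.

- **(R1)** The smaller clauses may be instances of equations in $E$, or clauses that $\mathsf{Rw}$ derives from $\mathcal C\cup E$.
- **(R2)** The inference on the smaller clause may induct on a term outside $\mathcal Ind(\mathcal T)$.

**Corollary 1 (Inductively non-redundant clauses).** *Let $\mathcal I$ and $E$ be as in Theorem 3, and let $\mathcal C\vdash^*_{\{\mathsf{Rw}\}}D$. Suppose that $D$ is inductively non-redundant under (R1) and (R2). Suppose also that $D\succ(l\simeq r)\theta$ whenever $l\simeq r\in E$ is ineffective, $l\succ r$, and $l\theta$ occurs in $D$. Then $\mathcal C\vdash^*_{\mathcal I}D$.*

The ordering condition also appears in [6, Lemma 3]. With the usual literal ordering, it holds automatically if $D$ has no positive equality literal, for example if $D$ is a negated equational conjecture.

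**Remark 1.** The corollary fails if we drop $\mathsf{Sup}$, the ordering condition, or (R2). Counterexamples are in Appendix B.

## 6 Related Work and Conclusion

The calculi and Theorems 1 and 2 are due to Hajdu, Kovács and Rawson [6]. Our comparisons refer to their arXiv version. Hajdu's dissertation [5] covers the same area, and we have not compared its proofs with ours.

The proof for $\mathbf{ReC}_\lor$ in [6] has four cases, the last with five subcases. It also relabels an incomparable rewrite as a downward one, which the rules do not allow when the premise is black, as in Section 2. Lemma 1 avoids this difficulty. Two permutation arguments then give $\mathbf{ReC}^\to_\lor$, and the chaining theorem takes a linearisation lemma and three nested inductions.

The statement of Lemma 2 is essentially the classical ground confluence of ordered completion [2], with variables treated as constants. Janota, Rawson and Schulz [8] use that result to read saturated sets as models. The usual proofs analyse parallel, variable and critical peaks, and then apply Newman's lemma [1], a proof ordering [2] or peak decreasingness [7]. In our proof, the fact that evaluation induces a congruence replaces both the parallel case and the passage from local to global confluence. Only one overlap is examined, and no diagram has to be closed.

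The ingredients have precedents. Our minimal counterexample follows Bachmair and Ganzinger [3], but evaluation replaces their candidate rewrite system and the proof that it is convergent. Making the irreducible objects into a model is van der Waerden's trick [12]. Lucas [10], and Chenavier and Lucas [4], express confluence as invariance of the normal form computed by one strategy. Restricting attention to innermost overlaps goes back to Kapur, Musser and Narendran [9]. Extending an ordering by grounding and tie-breaking is a standard device in ordered completion.

What we add is the short combined argument, the use of opposite strategies to obtain the left-to-right restriction, and Lemma 3. Like ED itself, our results concern derivability, and do not cover provers that delete clauses.

## Appendix A

### The total ordering

**Lemma 1.** *The ordering $\succ$ extends to a well-founded ordering $>$ that is preserved by contexts and total on each sort.*

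*Proof.* Well-order the function symbols and variables. Let $>_0$ compare terms, written in prefix notation, first by length and then lexicographically. This is a well-ordering preserved by contexts. Fix a substitution $\gamma$ that maps every variable to a ground term, and put

$$s>t\quad\text{iff}\quad s\gamma\succ t\gamma,\ \text{ or }\ s\gamma=t\gamma\text{ and }s>_0t.$$

This lexicographic combination inherits well-foundedness, totality and preservation by contexts from its components. It contains $\succ$ because $s\succ t$ implies $s\gamma\succ t\gamma$. ∎

### Evaluation

**Lemma 2.** *If $E$ is closed under $\mathsf{Sup}$, then irreducible clauses $N\leftrightarrow^*N'$ are equal.*

*Proof.* For each reducible term $t$ we choose one step $t\to t^+$, by recursion on $t$. If $t$ has a reducible argument, replace the first such argument $s$ by $s^+$. Otherwise fix any step at the root. The *value* $\mathrm{ev}(t)$ is the irreducible term in which $t,t^+,t^{++},\dots$ ends. This sequence evaluates the arguments of $t$ first, so

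$$\mathrm{ev}(f(t_1,\dots,t_n))=\mathrm{ev}\big(f(\mathrm{ev}(t_1),\dots,\mathrm{ev}(t_n))\big).$$

Hence having the same value is a congruence.

It suffices to show that both sides of every instance of an equation in $E$ have the same value. For then, replacing each argument term of a clause by its value defines a map that is invariant under $\leftrightarrow$ and fixes $N$ and $N'$.

Suppose otherwise. Choose $l\simeq r\in E$ and $\sigma$ with $\mathrm{ev}(l\sigma)\ne\mathrm{ev}(r\sigma)$ and $l\sigma>r\sigma$, such that $l\sigma$ is minimal. In each of two cases we find a counterexample with both sides below $l\sigma$, which is a contradiction.

**(i)** *Some variable $x$ of $l$ has $x\sigma$ reducible.* Let $\sigma'$ send $x$ to $(x\sigma)^+$ and agree with $\sigma$ elsewhere. By the congruence, $l\sigma'$ and $r\sigma'$ have the same values as $l\sigma$ and $r\sigma$. So $l\sigma'\simeq r\sigma'$ is a counterexample, with $l\sigma'<l\sigma$ and $r\sigma'\le r\sigma<l\sigma$.

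**(ii)** *There is no such variable.* The term $l\sigma$ is reducible, since $l\sigma\to r\sigma$. The step $l\sigma\to(l\sigma)^+$ must take place at a non-variable position of $l$, say $l=l[u']$. It uses some $u\simeq v\in E$. After renaming apart and extending $\sigma$, we have $u'\sigma=u\sigma>v\sigma$.

Write $\sigma=\theta\mu$ with $\theta=\mathrm{mgu}(u,u')$. By (1), both ordering conditions of $\mathsf{Sup}$ hold, so $(l[v]\simeq r)\theta\in E$. Its instance under $\mu$ is $(l\sigma)^+\simeq r\sigma$. This is a counterexample because $\mathrm{ev}((l\sigma)^+)=\mathrm{ev}(l\sigma)$, and both its sides are below $l\sigma$. ∎

### The calculi without peaks

**Theorem 1.** *$\mathbf{ReC}^\to_\lor$ and $\mathbf{ReC}_\lor$ admit ED.*

*Proof.* Let $\mathcal I$ be either calculus, and let $\mathcal C\vdash^*_{\mathcal I}D[l\theta]$. Let $E$ be the set of white equations that $\mathcal I$ derives from $\mathcal C\cup\{l\simeq r\}$. It is closed under $\mathsf{Sup}$.

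The derivation of $D[l\theta]$ ends with zero or more rewrites of an initial clause $C_0$ by equations in $E$. Hence $C_0\leftrightarrow^*D[l\theta]\leftrightarrow D[r\theta]$. Normalise $C_0$ by leftmost steps and $D[r\theta]$ by rightmost steps. By Lemma 2, the two sequences meet:

$$C_0\ \xrightarrow{\ \text{leftmost}\ }{}^{\!*}\ N\ \ {}^{*}\!\xleftarrow{\ \text{rightmost}\ }\ D[r\theta].$$

Read this from left to right, using $\mathsf{Rw}^\to_\downarrow$ up to $N$ and $\mathsf{Rw}^\to_\uparrow$ afterwards. The colours are correct, and the ordering conditions hold by (1).

It remains to check positions. A step at $p$ does not change the subterms parallel to $p$. So after a leftmost step at $p$ there is still no redex to the left of $p$, and the next step, at $q$, has $q\not<_l p$. Symmetrically, a rightmost step at $q$ followed by a step at $p$ has $q\not<_l p$, which is the required condition once the two are read backwards. The first rewrite of each half is unrestricted, because $C_0$ has position $\epsilon$ and $N$ is white.

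Thus $\mathcal I$ derives $D[r\theta]$. ∎

### The calculi with peaks

**Theorem 2.** *$\mathbf{ReC}$ and $\mathbf{ReC}^\to$ admit ED.*

*Proof.* For $\mathbf{ReC}$, apply $\mathsf{Rw}$ once. For $\mathbf{ReC}^\to$, obtain $C_0\leftrightarrow^*D[r\theta]$ as above and sort the rewrites, as in [6]. Whenever a rewrite at $p$ is directly followed by one at $q<_l p$, exchange them. They are parallel, so each keeps its position, equation and substitution. Each exchange lowers by one the number of pairs in which the later rewrite lies to the left of the earlier. The process therefore ends, and the result is a $\mathbf{ReC}^\to$ derivation. ∎

## Appendix B

### The chaining calculi

**Lemma 3.** *If $E$ is closed under the chaining rules, then every clean reducible clause $D$ has a rightmost step to a clean clause.*

*Proof.* Call the results of rightmost steps from $D$ *candidates*. By termination, there is a candidate $D'$ from which no other candidate is reachable by $\to^+$. Write $D=D[u\sigma]_p$ and $D'=D[v\sigma]_p$, with $u\simeq v\in E$ and $u\sigma>v\sigma$. This equation is effective, because $D$ is clean.

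Suppose that $D'|_q=l\tau$ for an ineffective $l\simeq r\in E$ with $l\succ r$. Put $D''=D'[r\tau]_q$, so that $D'\to D''$. Since $D$ is clean, $q$ is not parallel to $p$. Four cases remain. In (ii) and (iv), the condition $v\theta\not\succeq u\theta$ of the chaining rule follows from (1).

**(i)** *$q$ is at or above $p$, and $p$ is at or below a variable position of $l$.* That variable occurs only once in $l$, so $D|_q$ is also an instance of $l$. This contradicts cleanness.

**(ii)** *$q$ is at or above $p$, and $p$ is at a non-variable position of $l$.* Then $\mathsf{Chain}_1$ gives an equation in $E$ with instance $D|_q\simeq r\tau$. As $D|_q>l\tau>r\tau$, we get a step $D\to D''$ at $q$. It is rightmost, since every position to the right of $q$ is to the right of $p$. So $D''$ is a candidate, contrary to the choice of $D'$.

**(iii)** *$q$ is strictly below $p$, at or below an occurrence of a variable $x$ in $v$.* Then $x\sigma$ contains $l\tau$. Since $D$ is clean, $x$ does not occur in $u$. Rewriting $l\tau$ to $r\tau$ in $x\sigma$ gives $\sigma'$ with $u\sigma'=u\sigma$ and $v\sigma\to^+v\sigma'$. So $D[v\sigma']_p$ is a candidate reachable from $D'$, a contradiction.

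**(iv)** *$q$ is strictly below $p$, at a non-variable position of $v$.* Then $\mathsf{Chain}_2$ gives an equation in $E$ with instance $u\sigma\simeq D''|_p$. As $u\sigma>v\sigma>D''|_p$, we get a step $D\to D''$ at $p$. So $D''$ is again a candidate, a contradiction. ∎

**Theorem 3.** *Let $\mathcal I$ be a chaining calculus and $E$ the set of white equations it derives from $\mathcal C$. If $\mathcal C\vdash^*_{\{\mathsf{Rw}\}}D$ and $D$ is clean for $E$, then $\mathcal C\vdash^*_{\mathcal I}D$.*

*Proof.* First, $C_0\leftrightarrow^*D$ for some $C_0\in\mathcal C$, by induction on the $\mathsf{Rw}$ derivation. Indeed, a side premise $l\simeq r$ is inductively convertible to an equation of $\mathcal C$, which lies in $E$. Hence $l\leftrightarrow^*r$, and $\leftrightarrow^*$ is closed under substitutions and contexts.

The set $E$ is closed under $\mathsf{Sup}$ and the chaining rules. Proceed as for Theorem 1, but normalise $D$ with the steps of Lemma 3. The first half of the derivation never goes up, and the second half uses only effective equations. So it is a derivation in $\mathcal I$, unless $\mathcal I=\mathbf{CReC}^\to$. In that case, sort it as for Theorem 2, which keeps the equation and substitution of each rewrite. ∎

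### Inductive redundancy

*Proof of Corollary 1.* By Theorem 3, it suffices to show that $D$ is clean. Suppose that $l\theta$ occurs in $D$, for an ineffective $l\simeq r\in E$ with $l\succ r$. We may take $\theta$ to be ground on any variables of $r$ that are missing from $l$. Then $D$ follows from the smaller clauses $D[r\theta]$ and $(l\simeq r)\theta$.

Consider an $\mathsf{Ind}_G$ inference on $D=\overline L[t]\lor C$. It replaces some occurrences of $t$ by $x$.

If $l\theta$ lies within one of these occurrences, rewrite it to $r\theta$ in all of them. By (R2), the resulting smaller clause has an inference with the same formula.

Otherwise, any such occurrence inside $l\theta$ is at or below a variable position of $l$, because $t\in\mathcal Ind(\mathcal T)$ and the equation is ineffective. No variable is repeated in $l$, so $\overline L[x]\lor C$ still has an instance of $l$ at that position. Rewriting this instance gives an inference on $D[r\theta]$ whose formula is the same modulo $l\simeq r$.

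Thus $D$ is inductively redundant, contrary to assumption. ∎

### Counterexamples

**Superposition is needed.** Use the lexicographic path ordering with $f\gg0\gg a\gg b$, let $0\notin\mathcal Ind(\mathcal T)$, and take

$$\mathcal C=\{\,f(x,0)\simeq a,\ \ f(0,y)\simeq b,\ \ P(a)\,\}.$$

The rule $\mathsf{Rw}$ derives $P(f(0,0))$ and then $P(b)$. The latter is not redundant, because no smaller clause contains $P$. Both equations are ineffective, and neither can rewrite the other downwards. Without $\mathsf{Sup}$, the only new clauses are therefore $a\simeq a$ and $b\simeq b$, and these fail the ordering conditions of the chaining rules. So $P(b)$ is not derived, and [6, Theorem 5] fails as printed.

**The ordering condition and (R2) are needed.** Let $f$ and $c$ be the only function symbols, and take

$$\mathcal C=\{\,f(x)\simeq x,\ \ c\simeq c,\ \ P(c)\,\}.$$

The rule $\mathsf{Rw}$ derives $f(c)\simeq c$ and $P(f(c))$. The calculus $\mathbf{CReC}$ derives neither, since $f(x)\simeq x$ is ineffective and the only new clause is $x\simeq x$.

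The clause $f(c)\simeq c$ is the least non-trivial ground equation, so it is not redundant. It violates only the ordering condition.

The clause $P(f(c))$ satisfies the ordering condition. Suppose that $f(c)\in\mathcal Ind(\mathcal T)$ and $c\notin\mathcal Ind(\mathcal T)$. Without (R2), the induction on $f(c)$ has no counterpart on the smaller clause $P(c)$, so $P(f(c))$ is inductively non-redundant.
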